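\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ideal}{\psi^{\mathrm{ideal}}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\ }

\title{\bf A Short Convergence Proof for Iterative Estimation\\ in CP Tensor Factor Models}
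\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Chen, Han and Yu estimate the loadings of a CP tensor factor model by iterative simultaneous orthogonalization, and their main theorem gives the rate of convergence of this estimator. We give a short proof of that rate. The proof works with the data tensor in place of its covariance, controls the noise by one norm inequality, and reduces the iteration to a scalar recursion. It allows correlated factors, growing rank, unequal factor strengths, sub-Weibull noise and any sufficiently accurate start, and it removes a logarithm from the rate. The stated number of iterations is recovered as well, except for matrix data with correlated factors of very unequal strengths. In that case we show that the stated number is too small, and we correct it.
\end{abstract}

\section{Introduction}\label{sec:intro}

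Many economic data sets record a matrix or a higher-order array at each date, such as returns by characteristic and decile, or trade by origin, destination and product. A factor model with a canonical polyadic (CP) structure describes such data by a few scalar factors, each with one loading vector per mode. The loading vectors need not be orthogonal. Principal components are then biased, and an iterative refinement is used to remove the bias.

\citet{hz} introduce such a refinement for uncorrelated Gaussian factors, and \citet{hyzc} develop a version for time series based on autocovariances. \citet{bgp} study principal components under orthogonal loadings. \citet{chy}, henceforth CHY, run the refinement on the contemporaneous covariance. Their Theorem 4.2 gives its rate of convergence and underlies their results on factor estimation and inference. More recently, \citet{chyy} point out that correlated factors interact in iterations of this type, and design a different algorithm with a second projection that removes the interaction. \citet{yy} study quasi-maximum likelihood for matrix data. We know of no proof of CHY's theorem other than the original.

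That proof expands a covariance tensor of order $2K$, where $K$ is the order of the data. It bounds three terms that involve pairs of factors. It also bounds three noise terms, each twice: at the true projection directions and over all directions. The noise bounds use truncation and the matrix Bernstein inequality. In this paper we give a shorter proof, which differs from theirs in three ways.

First, we never form the covariance tensor. Each update is the leading singular vector of a rank-one matrix plus a perturbation, and an elementary expansion of that vector is all the perturbation theory we need.

Second, one inequality for the spectral norm of a random tensor replaces the six noise bounds. It holds over all projection directions at once, so estimated and true directions need no separate treatment. It also removes the factor $\sqrt{\log d}$ from the rate.

Third, we multiply the error of each loading vector by the strength of its factor. In these units one update is a contraction, even when the factors are correlated.

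Several ingredients are borrowed. The cancellation $a_j^\top\widehat b_i=-(\widehat a_j-a_j)^\top\widehat b_i$ for a dual basis is the central idea of \citet{hz}. CHY treat time as an extra mode when discussing identification. Measuring noise by the tensor spectral norm is standard for power methods \citep{aghkt}. For sub-Gaussian noise our norm inequality follows from the net argument of \citet{ts}. For heavier tails we use the PAC-Bayesian smoothing method of \citet{ac} and \citet{zh}, in the form given for tensors by \citet{aa}. We combine it with a splitting of the variables by size, as in \citet{v11}.

Section \ref{sec:model} describes the model and Section \ref{sec:est} the estimator. Section \ref{sec:theory} states the theorem and compares it with that of CHY. Section \ref{sec:concl} concludes, and the proofs are in the Appendix.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The spectral norm of a tensor of order $N$ is
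\[
\|\cX\|=\max\big\{\langle\cX,u_1\otimes\cdots\otimes u_N\rangle:\ \|u_1\|=\cdots=\|u_N\|=1\big\}.
\]
The contraction of mode $\ell$ with a vector $g$ is $\cX\times_\ell g^\top$, and $\|\cX\times_\ell g^\top\|\le\|\cX\|\,\|g\|$. For unit vectors, $\|\widehat a\widehat a^\top-aa^\top\|$ equals the distance from $a$ to the line spanned by $\widehat a$. If $A$ has full column rank, its \emph{dual basis} consists of the columns of $A(A^\top A)^{-1}$.

\section{Model}\label{sec:model}

The observations are tensors $\cY_t\in\R^{d_1\times\cdots\times d_K}$, with $K\ge2$ and all $d_k\ge2$, of the form
\begin{equation}\label{eq:model}
\cY_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\cE_t,\qquad 1\le t\le T.
\end{equation}
Here $w_i>0$, $\|a_{ik}\|=1$ and $\EE f_{it}^2=1$. Put $d=\prod_kd_k$, $d_{\max}=\max_kd_k$ and $A_k=(a_{1k},\dots,a_{rk})$. The departure of the loadings from orthogonality is $\delta_{\max}=\max_k\|A_k^\top A_k-I_r\|$.

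Let $F_t=(f_{1t},\dots,f_{rt})^\top$, $\Sigma_F=\EE F_tF_t^\top$ and $W=\diag(w_1,\dots,w_r)$. Let $\lambda_1\ge\cdots\ge\lambda_r$ be the eigenvalues of $W\Sigma_FW$, and put $\kappa=\lambda_1/\lambda_r$. The diagonal entries of this matrix are the $w_i^2$, so $\lambda_r\le w_i^2\le\lambda_1$.

\section{Estimation}\label{sec:est}

Iterative simultaneous orthogonalization (Algorithm 3 of CHY) keeps an estimate $\widehat A_\ell$ of each $A_\ell$, together with its dual basis $\widehat b_{1\ell},\dots,\widehat b_{r\ell}$. An \emph{update} of mode $k$ replaces each $\widehat a_{ik}$ by a leading unit eigenvector of
\[
\frac1T\sum_{t=1}^T Z_{t,ik}Z_{t,ik}^\top,\qquad Z_{t,ik}=\cY_t\times_{\ell\ne k}\widehat b_{i\ell}^{\,\top}\in\R^{d_k},
\]
and then recomputes the dual basis of that mode. An \emph{iteration} updates modes $1,\dots,K$ in turn. The error after $m$ iterations is
\[
\err_m=\max_{i,k}\big\|\widehat a_{ik}^{(m)}\widehat a_{ik}^{(m)\top}-a_{ik}a_{ik}^\top\big\|.
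\]

A noiseless example with $K=r=2$ motivates the proof. Suppose that in mode 2 we use $a_{12}+ha_{22}$ in place of $a_{12}$, and that $a_{22}$ is known. Then $Z_{t,21}=w_2f_{2t}a_{21}-hw_1f_{1t}a_{11}$. To first order in $h$, the update returns $a_{21}+h'a_{11}$ with $w_2h'\approx-(\Sigma_F)_{12}\,w_1h$. The error itself may grow when $w_1\gg w_2$. The error times the factor strength is multiplied by a correlation, and so it shrinks.

\section{Theory}\label{sec:theory}

We work under the assumptions of CHY.

\begin{assumption}\label{as:noise}
$\vect(\cE_t)=H\xi_t$ for a deterministic matrix $H$ with $\|H\|^2\le C_0$. The entries $\xi_{jt}$ are independent of each other and of the factors. They have mean zero and variance one, and $\PP(|\xi_{jt}|\ge x)\le c_1\exp(-c_2x^{\vartheta})$ for some $0<\vartheta\le2$.
\end{assumption}

\begin{assumption}\label{as:factor}
The eigenvalues of $\Sigma_F$ lie in $[1/c_0,c_0]$. For some $0<\gamma_1\le2$, every unit vector $u$ satisfies $\PP(|u^\top F_t|\ge x)\le c_1\exp(-c_2x^{\gamma_1})$.
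\end{assumption}

\begin{assumption}\label{as:mix}
The process $F_t$ is stationary, with strong mixing coefficients $\alpha(m)\le\exp(-c_3m^{\gamma_2})$ for some $\gamma_2>0$.
\end{assumption}

With $1/\gamma=2/\gamma_1+1/\gamma_2$, define
\[
\epsilon_T=\sqrt{\frac{r+\log T}{T}}+\frac{(r+\log T)^{1/\gamma}}{T},\qquad
\chi=\begin{cases}1,&K\ge3,\\ 1+\sqrt\kappa\,\|\Sigma_F-I_r\|,&K=2.\end{cases}
\]
Our rate $\psi^*$ and the rate $\ideal$ of CHY are
\[
\psi^*=\sqrt{\frac{d_{\max}}{\lambda_rT}}+\frac1{\lambda_r}
\ \le\
\ideal=\frac1{\lambda_r}\sqrt{\frac{d_{\max}\log d}{T}}+\sqrt{\frac{d_{\max}\log d}{\lambda_rT}}+\frac1{\lambda_r}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:mix} hold, with $\delta_{\max}<1$ and $r=O(T)$, and fix $q>0$. There are positive constants $c$, $C$, $T_0$ and $\rho<1$ with the following property. Let $T\ge T_0$, and let $\psi_0\ge\psi^*$ satisfy
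\begin{equation}\label{eq:cond}
\sqrt r\,\psi_0+\kappa\,\psi_0^{2K-3}+\sqrt\kappa\,\epsilon_T\,\psi_0^{K-2}\le c .
\end{equation}
Then, with probability at least $1-T^{-q}-d^{-q}$, every start with $\err_0\le\psi_0$ gives
\begin{equation}\label{eq:main}
\err_m\le C\big(\rho^m\chi\psi_0+\psi^*\big)\qquad\text{for all }m\ge2.
\end{equation}
The constants depend only on $K$, $q$, $\delta_{\max}$, the bound on $r/T$ and the constants in the assumptions.
\end{theorem}

Condition \eqref{eq:cond} is the condition of CHY's Theorem 4.2, with $c$ the reciprocal of their $C_{1,K}$. Their conclusion is an error $O(\ideal)$ after at most $O(\log(\psi_0/\ideal))$ iterations. If $\psi_0\le2\ideal$, the start already has this accuracy. Otherwise $\psi_0\ge\psi^*$, and \eqref{eq:main} gives an error $O(\ideal)$ after $O(\log(\chi\psi_0/\ideal))$ iterations. The event does not depend on the start, which may therefore be computed from the same data.

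Thus the error bound of CHY holds in all cases. So does their iteration count whenever $\chi$ is bounded. This includes all $K\ge3$, as well as $K=2$ with uncorrelated factors or with $\lambda_1\asymp\lambda_r$. In the remaining case we use $O(\log\chi)$ further iterations, and the next result shows that they cannot be dropped.

\begin{proposition}\label{prop:count}
For $K=r=2$ there are models and starts, indexed by $n\to\infty$, that satisfy the hypotheses of Theorem \ref{thm:main} with fixed constants and have the following property. Although $\psi_0/\ideal\asymp n$, with probability tending to one $\err_m\ge\psi_0/2$ for all $0\le m\le n/2$. In these models $\log\chi\asymp n$.
\end{proposition}

\begin{remark}[Conventions]
The dependence of the constants on $\delta_{\max}$ is as in CHY; see their Remark 4.4. CHY describe the noise as uncorrelated with the factors, but their proof conditions on the factors and uses independence, which we have made explicit. Lack of correlation is not enough. Take $K=2$, $r=1$, $a_{11}=a_{12}=e_1$, standard normal noise, and $f_{1t}=\pm(\cE_t)_{21}$ with one fair sign common to all $t$. As $T\to\infty$, an update of mode 1 has error of order $1/w_1$, whereas $\ideal\to1/w_1^2$.
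\end{remark}

\begin{remark}[Scope of the original argument]
The proof in CHY uses two facts that their statement does not assume. It bounds $T^{-1}\sum_tf_{it}f_{jt}$, $i\ne j$, by the sampling error $\epsilon_T$, which requires nearly uncorrelated factors. It also uses that $\psi_0$ dominates the stochastic error bound of their particular initializer. The proof below uses neither.
\end{remark}

\section{Conclusion}\label{sec:concl}

The rate of iterative simultaneous orthogonalization follows from a norm bound for the noise and a first-order expansion of one update. The expansion also explains the role of factor correlation. For matrix data it governs the speed of convergence, but it does not change the order of the final error. We have not revisited the results of CHY on initialization, limiting distributions or rank selection.

\begin{thebibliography}{99}

\bibitem[Aden-Ali(2025)]{aa} Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.

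\bibitem[Anandkumar et al.(2014)]{aghkt} Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research}, 15:2773--2832.

\bibitem[Audibert and Catoni(2011)]{ac} Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Annals of Statistics}, 39:2766--2794.

\bibitem[Babii et al.(2023)]{bgp} Babii, A., Ghysels, E., and Pan, J. (2023). Tensor principal component analysis. CEA@Bayes Working Paper 01-2023.

\bibitem[Chang et al.(2026)]{chyy} Chang, J., Huang, G., Yao, Q., and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

\bibitem[Chen, Han and Yu(2024)]{chy} Chen, B., Han, Y., and Yu, Q. (2024). Estimation and inference for CP tensor factor models. arXiv:2406.17278.

\bibitem[Han et al.(2024)]{hyzc} Han, Y., Yang, D., Zhang, C.-H., and Chen, R. (2024). CP factor model for dynamic tensors. \emph{Journal of the Royal Statistical Society, Series B}, 86:1383--1413.

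\bibitem[Han and Zhang(2023)]{hz} Han, Y. and Zhang, C.-H. (2023). Tensor principal component analysis in high dimensional CP models. \emph{IEEE Transactions on Information Theory}, 69:1147--1167.

\bibitem[Janson(1997)]{ja} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Merlev\`ede et al.(2011)]{mpr} Merlev\`ede, F., Peligrad, M., and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probability Theory and Related Fields}, 151:435--474. Numbering as in arXiv:0902.0582.

\bibitem[Tomioka and Suzuki(2014)]{ts} Tomioka, R. and Suzuki, T. (2014). Spectral norm of random tensors. arXiv:1407.1870.

\bibitem[Vershynin(2011)]{v11} Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probability Theory and Related Fields}, 150:471--509.

\bibitem[Vershynin(2018)]{v18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

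\bibitem[Ye and Yau(2026)]{yy} Ye, H. and Yau, C. Y. (2026). Identification problem and quasi-maximum likelihood estimation for matrix-variate CP-factor models. arXiv:2609.20910.

\bibitem[Zhivotovskiy(2024)]{zh} Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability}, 29.

\end{thebibliography}

\appendix

\section{Proof of the Main Theorem}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We choose a small constant $\eta$ in Steps 2 and 3, and then $c<1$ in Step 4. The constants $C$, and those implicit in $O(\cdot)$, depend on neither. Only Step 1 involves probability.

\step{Step 1. The good event.}
Work on the event of Lemma \ref{lem:factor} with exponent $q+1$. For $T\ge T_0$, the diagonal entries of $\widehat\Sigma_F=T^{-1}\sum_tF_tF_t^\top$ then lie in $[1/2,2]$. Let $v_i\in\R^T$ be the unit vector along $(f_{i1},\dots,f_{iT})^\top$. Stack the data with time as mode $K+1$, and divide by $\min_iw_i(\sum_tf_{it}^2)^{1/2}\ge\sqrt{\lambda_rT/2}$. This does not affect the algorithm, and \eqref{eq:model} becomes
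\[
\cY=\sum_{i=1}^rs_i\,a_{i1}\otimes\cdots\otimes a_{iK}\otimes v_i+\cE,\qquad 1\le s_i\le2\sqrt\kappa .
\]

Before the division, $\cE$ and $\cE\times_{K+1}v_i^\top$ are the images of $(\xi_{jt})$ under $I_T\otimes H$ and $v_i^\top\otimes H$. Both matrices have norm $\|H\|$. Conditionally on the factors, apply Lemma \ref{lem:noise} to the first with $n=d_{\max}+T$ and exponent $q+1$, and to the second with $n=d_{\max}$ and exponent $Kq+1$. As $\psi^*\le1$, this gives
\begin{equation}\label{eq:noise}
\|\cE\|^2\le C\,\frac{d_{\max}+T}{\lambda_rT}\le C\psi^*,\qquad
\max_i\|\cE\times_{K+1}v_i^\top\|\le C\sqrt{\frac{d_{\max}}{\lambda_rT}}\le C\psi^* .
\end{equation}
Since $r\le d_{\max}$ and $d\le d_{\max}^K$, the total failure probability is at most $T^{-q}+d^{-q}$.

Put $V=(v_1,\dots,v_r)$, $\omega=\|V\|\in[1,\sqrt r]$ and $R=V^\top V$. The rows $v_i^\top V$ of $R$ have norm at most $\omega$. The matrix $R$ is $\widehat\Sigma_F$ rescaled to have unit diagonal, so $\|R-I_r\|\le4\|\widehat\Sigma_F-I_r\|$ and $\omega^2=\|R\|\le C(1+\epsilon_T)$. Hence \eqref{eq:cond} implies
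\begin{equation}\label{eq:omega}
\omega^2\sqrt\kappa\,\psi_0^{K-1}\le C\sqrt{\psi_0},\qquad\text{and, if }K=2,\quad \omega\le C,\quad\sqrt\kappa\,\|R-I_r\|\le C\chi .
\end{equation}
Testing $\Sigma_F$ on $e_i\pm e_j$ gives $|(\Sigma_F)_{ij}|\le1-1/c_0$ for $i\ne j$. For $T\ge T_0$ it follows that
\begin{equation}\label{eq:corr}
\max_{i\ne j}|R_{ij}|\le\rho_0:=1-1/(2c_0).
\end{equation}

\step{Step 2. One update.}
An update depends only on the lines spanned by the current estimates. Represent these lines by vectors $a_{i\ell}+x_{i\ell}$, not necessarily of unit length, and put $X_\ell=(x_{1\ell},\dots,x_{r\ell})$. Suppose that
\begin{equation}\label{eq:reg}
\|X_\ell\|+\omega\max_i\|x_{i\ell}\|\le\eta,\qquad 1\le\ell\le K .
\end{equation}
The singular values of $A_\ell$ lie in $[\sqrt{1-\delta_{\max}},\sqrt2]$. So for small $\eta$ the dual basis of $A_\ell+X_\ell$ exists and is within $C\eta$, in spectral norm, of the dual basis $B_\ell=(b_{1\ell},\dots,b_{r\ell})$ of $A_\ell$. Rescaling its columns by factors $1+O(\eta)$, we obtain $G_\ell=(g_{1\ell},\dots,g_{r\ell})$ with
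\[
\|G_\ell-B_\ell\|\le C\eta,\qquad a_{i\ell}^\top g_{i\ell}=1,\qquad a_{j\ell}^\top g_{i\ell}=-x_{j\ell}^\top g_{i\ell}\quad(j\ne i).
\]

Let $k$ be the mode about to be updated. Factor $j$ enters the update of component $i$ with the coefficient
\[
L_{ij}=s_j\prod_{\ell\ne k}\big(-x_{j\ell}^\top g_{i\ell}\big)\quad(j\ne i),\qquad L_{ii}=0 .
\]
We measure $L$ by $\mu=\omega\max_{i,j}|L_{ij}|$ and $\nu=\omega\max_j\|Le_j\|$. Since $\|G_\ell\|\le C$,
\begin{equation}\label{eq:leak}
\mu\le\nu\le C\omega\max_j\,s_j\prod_{\ell\ne k}\|x_{j\ell}\| .
\end{equation}
Suppose also that
\begin{equation}\label{eq:small}
\omega\nu+\sqrt r\,(\nu^2+\psi^*)\le\eta^2 .
\end{equation}

The new estimate of $a_{ik}$ is a leading left singular vector of the $d_k\times T$ matrix
\[
\cY\times_{\ell\ne k}g_{i\ell}^\top=s_ia_{ik}v_i^\top+\Delta_i,\qquad
\Delta_i=A_k\diag(L_{i1},\dots,L_{ir})V^\top+\cE\times_{\ell\ne k}g_{i\ell}^\top ,
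\]
where the time mode is not contracted. By \eqref{eq:noise} and \eqref{eq:small}, $\|\Delta_i\|\le C(\mu+\sqrt{\psi^*})\le C\eta\le1/4$. Mark quantities after the update by $+$. By Lemma \ref{lem:rank1} and the second bound in \eqref{eq:noise}, the new line is spanned by $a_{ik}+x_{ik}^+$, where
\begin{equation}\label{eq:key}
s_ix_{ik}^+=\sum_{j\ne i}R_{ij}L_{ij}\,a_{jk}+z_i,\qquad\|z_i\|\le C(\mu^2+\psi^*).
\end{equation}
The rest of the proof is read off from this formula.

\step{Step 3. Contraction.}
The rows of $R$ have norm at most $\omega$. So the entrywise product $R\circ L$ has rows of norm at most $\mu$. It also has spectral norm at most $\nu$, because by the Cauchy--Schwarz inequality
\[
\|(R\circ L)y\|^2\le\omega^2\sum_{i,j}L_{ij}^2y_j^2\le\nu^2\|y\|^2 .
\]
As $s_i\ge1$, \eqref{eq:key} gives
\begin{equation}\label{eq:new}
\max_is_i\|x_{ik}^+\|\le C(\mu+\psi^*),\qquad\|X_k^+\|\le C\nu+C\sqrt r\,(\mu^2+\psi^*).
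\end{equation}
By \eqref{eq:small}, $\|X_k^+\|+\omega\max_i\|x_{ik}^+\|\le C\eta^2\le\eta$. Thus \eqref{eq:reg} still holds, and $L^+,\mu^+,\nu^+$ are defined for the next update.

If $K\ge3$, the product in \eqref{eq:leak} for the next update contains mode $k$ and at least one other mode. Using \eqref{eq:new} for the former and \eqref{eq:reg} for the latter, we get $\mu^+\le\nu^+\le C\eta(\mu+\psi^*)$.

If $K=2$, then $\omega\le C$, so \eqref{eq:leak} and \eqref{eq:new} give $\nu^+\le C(\mu+\psi^*)$. Moreover $L_{ji}^+=-s_ix_{ik}^{+\top}g_{jk}^+$ for $i\ne j$. Replacing $g_{jk}^+$ by $b_{jk}$ changes this by at most $C\eta(\mu+\psi^*)$, and $b_{jk}$ picks out one term of the sum in \eqref{eq:key}. Since $\mu\le\eta$,
\[
L_{ji}^+=-R_{ij}L_{ij}+O(\eta\mu+\psi^*).
\]
Hence $\mu^+\le(\rho_0+C\eta)\mu+C\psi^*$ by \eqref{eq:corr}.

Put $\rho=(1+\rho_0)/2$ and fix $\eta$ small enough. In both cases,
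\begin{equation}\label{eq:rec}
\mu^+\le\rho\mu+C\psi^*,\qquad\nu^+\le C(\mu+\psi^*).
\end{equation}

\step{Step 4. Iteration.}
Write $\mu_n,\nu_n$ for the values entering the $n$th update. At the start, let $a_{i\ell}+x_{i\ell}$ be the projection of $a_{i\ell}$ on the line of $\widehat a_{i\ell}^{(0)}$. Then $\|x_{i\ell}\|\le\psi_0$, so \eqref{eq:reg} holds if $2c\le\eta$. By \eqref{eq:leak} and \eqref{eq:omega},
\[
\mu_1\le\nu_1\le C\omega\sqrt\kappa\,\psi_0^{K-1}\le C\sqrt{\psi_0}/\omega .
\]
Suppose that \eqref{eq:small} has held at all updates before the $n$th. The first inequality in \eqref{eq:rec} bounds $\mu_1,\dots,\mu_n$ by $\mu_1+C\psi^*/(1-\rho)$. The second then gives $\nu_n\le C(\sqrt{\psi_0}/\omega+\psi_0)$, with $C$ independent of $n$. Therefore
\[
\omega\nu_n+\sqrt r\,(\nu_n^2+\psi^*)\le C\big(\sqrt{\psi_0}+\sqrt r\,\psi_0\big)\le C\sqrt c\le\eta^2
\]
for small $c$. By induction, Steps 2 and 3 apply to every update.

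To count iterations, we check that $\mu_2\le C\chi\psi_0$. If $K\ge3$, mode 3 still has its starting value at the second update. So \eqref{eq:leak}, \eqref{eq:new} and \eqref{eq:small} give $\mu_2\le C\omega(\mu_1+\psi^*)\psi_0\le C\psi_0$. If $K=2$, then $\mu_1\le C\sqrt\kappa\,\psi_0$ and $\kappa\psi_0\le1$. Only off-diagonal entries of $R$ occur in \eqref{eq:key}, so \eqref{eq:leak} and \eqref{eq:omega} give
\[
\mu_2\le C\big(\|R-I_r\|\,\mu_1+\mu_1^2+\psi^*\big)\le C\chi\psi_0 .
\]
Now \eqref{eq:rec} yields $\mu_n\le C(\rho^n\chi\psi_0+\psi^*)$ for $n\ge2$. The updates in iteration $m$ have $n\ge m$. The distance from $a_{ik}$ to the new line is at most $\|x_{ik}^+\|\le C(\mu_n+\psi^*)$, which proves \eqref{eq:main}.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:rank1}
Let $Z=sav^\top+\Delta$, where $a,v$ are unit vectors, $s\ge1$ and $\|\Delta\|\le1/4$. Every leading left singular vector of $Z$ is proportional to $sa+\Delta v+z$ for some $z$ with $\|z\|\le2\|\Delta\|^2$.
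\end{lemma}

\begin{proof}
Let $(\sigma,\widehat a,\widehat v)$ be a leading singular triple, so that $\sigma\ge3/4$. From $\sigma\widehat v=s(a^\top\widehat a)v+\Delta^\top\widehat a$, the part of $\widehat v$ orthogonal to $v$ has norm at most $4\|\Delta\|/3\le1/3$. So $\widehat v$ is proportional to $v+y$ with $y\perp v$ and $\|y\|\le2\|\Delta\|$. Then $\widehat a$ is proportional to $Z(v+y)=sa+\Delta v+\Delta y$.
\end{proof}

The next lemma is standard, and CHY obtain its first bound in the same way.

\begin{lemma}\label{lem:factor}
Let Assumptions \ref{as:factor} and \ref{as:mix} hold, with $T\ge4$ and $r=O(T)$, and fix $q>0$. With probability at least $1-T^{-q}$,
\[
\|\widehat\Sigma_F-\Sigma_F\|\le C\epsilon_T,\qquad\max_{i,j}|(\widehat\Sigma_F-\Sigma_F)_{ij}|\le C\sqrt{(\log T)/T}.
\]
\end{lemma}

\begin{proof}
We use Theorem 1, with Remarks 1 and 3, of \citet{mpr}. Let $U_t$ be centered variables with $\alpha(m)\le\exp(-c_3m^{\gamma_2})$ and $\PP(|U_t|>x)\le\exp(1-(x/b)^{\gamma'})$, where $1/\gamma=1/\gamma'+1/\gamma_2>1$. Then for $T\ge4$ and $x\ge2$,
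\[
\PP\Big(\Big|\sum_{t\le T}U_t\Big|\ge x\Big)\le Te^{-x^\gamma/C}+2e^{-x^2/(CT)},
\]
with $C$ depending only on $b,c_3,\gamma',\gamma_2$.

For a unit vector $u$, take $U_t=(u^\top F_t)^2-u^\top\Sigma_Fu$ and $\gamma'=\gamma_1/2$. For $y\ge\log T$ we get
\[
|u^\top(\widehat\Sigma_F-\Sigma_F)u|\le C\big(\sqrt{y/T}+y^{1/\gamma}/T\big)
\]
outside probability $e^{-y}$. For the first claim, take $y=C(r+\log T)$ and a union bound over a $1/4$-net of the sphere with at most $9^r$ points. The maximum over the net is at least half the norm \citep[Section 4.4]{v18}. For the second, take $y=C\log T$ and a union bound over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i\ne j$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\cX\in\R^{n_1\times\cdots\times n_N}$ satisfy $\vect(\cX)=H\xi$, where $H$ is deterministic with $\|H\|\le1$. Let the $\xi_j$ be independent and centered, with $\PP(|\xi_j|\ge x)\le c_1\exp(-c_2x^\vartheta)$. For $n\ge\max_kn_k$ and $q>0$,
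\[
\PP\big(\|\cX\|>C\sqrt n\big)\le n^{-q},
\]
where $C$ depends only on $N,q,c_1,c_2,\vartheta$.
\end{lemma}

\begin{proof}
Write $\cX=\sum_j\xi_j\cH_j$, where $\vect(\cH_j)$ is the $j$th column of $H$. Since $\|H\|_{\rm F}^2\le n^N$, Markov's inequality for $\|\cX\|_{\rm F}^2$ settles bounded $n$. So let $n$ be large.

\step{Step 1. Bounded variables with small variance.}
Let $n^{-1/4}\le\tau\le1$ and $\beta=n\tau^3\ge n^{1/4}$. Let $\zeta_j$ be independent and centered, with $|\zeta_j|\le1$ and $\EE\zeta_j^2\le C\tau^{3N}$. We claim that
\begin{equation}\label{eq:layer}
\Big\|\sum_j\zeta_j\cH_j\Big\|\le C\tau\sqrt n\qquad\text{with probability at least }1-e^{-\beta}.
\end{equation}

The function $\Lambda_j(x)=\log\EE e^{x\zeta_j}$ is 1-Lipschitz, and it is at most $x^2\EE\zeta_j^2$ on $[-1,1]$. Hence, for all $x$ and $y$,
\begin{equation}\label{eq:mgf}
\Lambda_j(x)\le C\tau^{3N}x^2+(|x|-1)_+\le C\tau^{3N}x^2+y^2+|2(x-y)|^{6N+2}.
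\end{equation}
The last step uses $(|x|-1)_+\le(|y|-\frac12)_++(|x-y|-\frac12)_+$.

For $u=(u_1,\dots,u_N)$, let $\EE_u$ average over independent vectors $z_k\sim\mathcal N(u_k,I_{n_k}/\beta)$. Put
\[
h_j(z)=\tau^2\sqrt n\,\langle\cH_j,z_1\otimes\cdots\otimes z_N\rangle,\qquad
\Phi(z)=\sum_j\big\{\zeta_jh_j(z)-\Lambda_j(h_j(z))\big\}.
\]
For each $z$, the mean of $e^{\Phi(z)}$ over $\zeta$ is one. By Markov's inequality, $\EE_0e^\Phi\le e^\beta$ with probability at least $1-e^{-\beta}$. On this event let $u_1,\dots,u_N$ be any unit vectors. The relative entropy of the law of $z$ under $\EE_u$ with respect to its law under $\EE_0$ is $N\beta/2$. Jensen's inequality therefore gives $\EE_u\Phi\le N\beta/2+\log\EE_0e^\Phi\le C\beta$. By multilinearity $\EE_uh_j=h_j(u)$, so
\begin{equation}\label{eq:pb}
\sum_j\zeta_jh_j(u)\le C\beta+\sum_j\EE_u\Lambda_j(h_j).
\end{equation}

From $\|H\|\le1$ and $n\tau^4\le\beta$ we get
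\[
\sum_jh_j(u)^2\le\beta,\qquad\sum_j\EE_uh_j^2\le\beta\prod_k(1+n_k/\beta)\le C\beta\tau^{-3N}.
\]
The covariance matrix of $z_1\otimes\cdots\otimes z_N$ is $\bigotimes_k(u_ku_k^\top+I/\beta)-\bigotimes_ku_ku_k^\top$, which has norm at most $2^N/\beta$. As $\|\cH_j\|_{\rm F}\le1$, it follows that $\Var_uh_j\le2^N\tau$. A polynomial $P$ of degree at most $N$ in Gaussian variables satisfies $\EE|P|^p\le C_{N,p}(\EE P^2)^{p/2}$ for $p\ge2$ \citep[Theorem 5.10]{ja}. Thus
\[
\EE_u|h_j-h_j(u)|^{6N+2}\le C(\Var_uh_j)^{3N+1}\le C\tau^{3N}\EE_uh_j^2 .
\]
Apply \eqref{eq:mgf} with $x=h_j(z)$ and $y=h_j(u)$. The last two displays show that the right side of \eqref{eq:pb} is at most $C\beta$. Dividing by $\tau^2\sqrt n$ and maximizing over $u$ proves \eqref{eq:layer}.

\step{Step 2. Splitting by size.}
Let $J=\lfloor n^{1/12}\rfloor$. For $1\le l\le J$, center $\xi_j\mathbf 1\{l-1\le|\xi_j|<l\}$ and divide it by $2l$. The result is bounded by one and has variance at most $\PP(|\xi_j|\ge l-1)\le Cl^{-9N}$. So \eqref{eq:layer} applies with $\tau=l^{-3}$. Outside probability $J\exp(-n^{1/4})$, these $J$ parts of $\cX$ have total norm at most $\sum_l2l\cdot Cl^{-3}\sqrt n\le C\sqrt n$.

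The remaining part of $\cX$ has mean squared Frobenius norm at most $n^N\max_j\EE\,\xi_j^2\mathbf 1\{|\xi_j|\ge J\}$. This quantity bounds the probability that its norm exceeds one. Both failure probabilities decay faster than any power of $n$.
\end{proof}

\section{More Discussion on the Number of Iterations}

This section is not used in the proof of Theorem \ref{thm:main}.

\begin{proof}[\bf Proof of Proposition \ref{prop:count}]
Take $d_1=d_2=n$, $A_1=A_2=(e_1,e_2)$ and independent standard normal noise. Let the $F_t$ be independent centered normal vectors with correlation $1/2$. Set
\[
\psi_0=e^{-4n},\qquad w_2^2=n/\psi_0,\qquad w_1=e^nw_2 .
\]
Then $\lambda_r\asymp n/\psi_0$, $\kappa\asymp e^{2n}$ and $\chi\asymp e^n$. If $T$ is large enough in terms of $n$, then $\ideal\asymp\psi_0/n$ and the left side of \eqref{eq:cond} tends to zero. Start with $\widehat a_{12}$ proportional to $e_1+\psi_0e_2$ and the other vectors exact, so that $\psi_0/2\le\err_0\le\psi_0$.

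First run the algorithm with population covariances. The noise adds only multiples of the identity to these. Let $\{i,j\}=\{1,2\}$, and suppose that in the mode not being updated, component $i$ is exact and component $j$ lies along $e_j+he_i$. The dual vectors are along $e_i-he_j$ and $e_j$. So the update makes component $j$ exact. For component $i$ it returns the leading eigenvector of
\[
\begin{pmatrix}1&-y/2\\-y/2&y^2\end{pmatrix},\qquad y=hw_j/w_i,
\]
in the basis $(e_i,e_j)$. If $|y|<1$, this eigenvector is $(1,h')$ with $|h'|<1$ and
\[
\frac{h'}{1-h'^2}=-\frac12\cdot\frac{y}{1-y^2}.
\]
Hence $|y|/2\le|h'|\le|y|$, that is, $w_j|h|/2\le w_i|h'|\le w_j|h|$. Since $w_1\psi_0<w_2$, the condition $|y|<1$ holds at every update. After $m\ge1$ iterations, the slope of $\widehat a_{21}$ therefore has absolute value between $2^{1-2m}e^n\psi_0$ and $1$. For $1\le m\le n/2$ the error is thus at least $\sqrt2\,\psi_0$.

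All leading eigenvalues above are simple, so finitely many iterates depend continuously on the covariance of the data. By the law of large numbers, $T$ can be taken so large that $\err_m\ge\psi_0$ for $1\le m\le n/2$ with probability at least $1-1/n$.
\end{proof}

\end{document}
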